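\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\matK}{\mathbf{K}}
\newcommand{\matM}{\mathbf{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{Private Persuasion with Opinion Ranges\\ Is Undecidable for Three Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hoefer, Koglin and Tel study a sender who reveals information in order to steer the equilibrium of the Friedkin-Johnsen (FJ) model into desired opinion ranges. They compute optimal \emph{public} signals in polynomial time when the number of agents or the number of states is constant. We ask whether optimal \emph{private} signals can be computed as well. Here each agent updates her preconception on a signal of her own, and then the FJ process runs as usual.

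We show that the exact problem is undecidable for two states and a fixed network of three agents. Given finitely many ranges per agent, some of them single points, no algorithm can decide whether the sender can place all three opinions in a range with probability one. If an optimal scheme with finitely many signals exists, their number admits no computable bound. On larger fixed directed networks, undecidability persists when every agent has the single range $[1/2,1]$, both for winning a majority vote and for maximizing expected sales. In contrast, for every game with rational data, every range-based objective and every $\varepsilon>0$, one can compute a scheme with finitely many signals that is optimal up to an additive $\varepsilon$, without enlarging any range.
\end{abstract}

\section{Introduction}

Campaigns and advertisers can tailor their messages to individual recipients. The recipients, however, talk to each other before they vote or buy. A message meant for one person therefore moves the opinions of others, and a sender has to plan for this.

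Hoefer, Koglin and Tel~\cite{HKT} combine Bayesian persuasion~\cite{KG} with the opinion dynamics of Friedkin and Johnsen~\cite{FJ}. A sender commits to a signaling scheme, agents update their preconceptions, and peer pressure leads to an equilibrium. Under a \emph{range-based objective}, the value of the equilibrium depends on which opinions lie in prescribed intervals. All signals in their model are public. This has a remarkable consequence: the network can be absorbed into the preconceptions and plays no further role~\cite[Lemma 1]{HKT}. With constantly many agents or states, an optimal scheme results from a linear program of polynomial size~\cite[Theorem 2]{HKT}.

What does the network do to the sender's problem once signals are private? Think of a vendor whose product is either good or bad, and who wants to maximize expected sales. With a network and public signals, her problem is easy by the result above. With private signals and no network, it is also easy, since she can treat each customer separately. We show that with both features it is undecidable.

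\paragraph{Contribution and Outline.}
Section~\ref{sec:model} defines private signaling in FJ games. In Section~\ref{sec:three}, we fix a triangle of agents and two equally likely states. The input consists only of the ranges, which may be single points. Deciding whether all three opinions can be kept in range is $\Pi_1$-complete, i.e., equivalent to the complement of the halting problem. Moreover, while two public signals always suffice for two states, no computable function bounds the number of private signals needed, even when finitely many suffice.

The reduction rests on a simple mechanism. Ranges impose linear relations among the beliefs of the agents. Bayes' rule requires that an outcome in which an agent is too optimistic is offset by one in which she holds the same belief and is too pessimistic. In that second outcome the other agents hold new beliefs, which must be offset in turn. We make this cascade follow the run of a counter machine.

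In Section~\ref{sec:threshold}, every agent has the single range $[1/2,1]$. We prove $\Pi_1$-completeness for the two applications in~\cite{HKT}, persuading voters and selling a product. In both cases there are two states and a large but fixed directed network, and only the preconceptions vary.

Section~\ref{sec:approx} shows that these results cannot be extended to approximation. For every range-based objective, schemes with finitely many signals come arbitrarily close to the optimum, and such schemes can be computed. This needs an argument because the objective is discontinuous, and rounding beliefs to nearby grid points can destroy the entire value. We do not claim an efficient running time. Section~\ref{sec:ext} states a consequence for feasible distributions of beliefs.

\paragraph{Related Work.}
Private persuasion of receivers with two actions and no externalities is well understood~\cite{AB,BB,DX}. Computational hardness arises for certain sender objectives and for restricted communication structures~\cite{BB,BTXZ,Zab}. In standard private persuasion with finitely many actions, signals can be taken to be recommendations, so the optimum is given by a finite linear program. This fails in FJ games, where an agent passes the numerical value of her opinion on to her neighbors.

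Our problem is a case of \emph{first-order persuasion}, in which the sender's utility is a function of the receivers' posteriors. The study of the feasible, or \emph{coherent}, joint distributions of posteriors was pioneered by Dawid, DeGroot and Mortera~\cite{DDM}. Arieli, Babichenko, Sandomirskiy and Tamuz~\cite{ABST} characterize them and find extreme points with countably infinite support. Arieli, Babichenko and Sandomirskiy~\cite{ABS} relate the problem to optimal transport, show that optima exist for upper semicontinuous utilities, and discuss approximation on grids. Closest to our technique are Cichomski and Os\k{e}kowski~\cite{CO}, who obtain an extreme coherent distribution without atoms by arranging the beliefs of two agents along orbits of the tent map. These works show that extreme distributions can be complicated. We are not aware of an earlier undecidability result for first-order persuasion.

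Encoding counters in real numbers and verifying a guess in a side branch are known ideas from weighted timed games~\cite{BBM,GOV}. There, an adversary may enter the side branch. In our reduction, Bayes' rule forces the sender into both branches. The rounding in Section~\ref{sec:approx} uses the classical device of averaging over F{\o}lner sets.

\section{Model and Preliminaries}
\label{sec:model}

We use the FJ signaling games of~\cite{HKT}. There are $n$ agents, a stochastic influence matrix $\mathbf A=(a_{uv})$, and susceptibilities $\lambda_u\in[0,1]$. Given preconceptions $y\in[0,1]^n$, the FJ process is assumed to converge to the unique solution of
\begin{equation}\label{eq:FJ}
z_u=(1-\lambda_u)\,y_u+\lambda_u\sum_v a_{uv}z_v .
\end{equation}
We write it as $z=\matM y$, where $\matM$ is a stochastic matrix. The state $\theta$ is drawn from a finite set $\Theta$ with probabilities $q_\theta>0$. Agent $u$ has preconception $s_{u,\theta}\in[0,1]$ in state $\theta$.

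Each agent $u$ has a finite set $D_u$ of closed intervals, her \emph{ranges}. As in~\cite[Example 2]{HKT}, a range may be a single point. A \emph{range-based objective} is a function $f(z)=g(T(z))$, where $T(z)$ is the set of pairs $(u,I)$ with $z_u\in I\in D_u$, and $g\ge0$ is a monotone set function. The objective $f_{na}$ counts the agents whose opinion lies in one of their ranges. All data, including the values of $g$, are rational.

\paragraph{Private Signals.}
In a \emph{private scheme}, the sender $\calS$ commits, for each state, to a joint distribution of signals $(\sigma_1,\dots,\sigma_n)$ from arbitrary measurable spaces. Agent $u$ sees only $\sigma_u$ and adopts the preconception $y_u=\Ex[s_{u,\theta}\mid\sigma_u]$. Opinions then form according to~\eqref{eq:FJ}, with no further Bayesian inference. The value of the scheme is $\Ex[F(y)]$, where $F(y)=f(\matM y)$, and $\OPT$ is the supremum of these values. A scheme is \emph{finite} if it uses finitely many signals.

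\begin{example}\rm
Let $\theta\in\{0,1\}$ be uniform. Consider two agents with $s_{u,\theta}=\theta$, $a_{12}=a_{21}=1$ and $\lambda_1=\lambda_2=\lambda$. Let $D_1=\{[0.1,0.2],[0.8,0.9]\}$ and $D_2=\{[0.3,0.4],[0.6,0.7]\}$. Public signals yield $z_1=z_2$ for every $\lambda<1$, so at most one agent is in range. For $\lambda=1/2$, let $\calS$ reveal the state to agent~1 and nothing to agent~2. Then $z$ is $(1/6,1/3)$ or $(5/6,2/3)$, and both agents are always in range. For $\lambda=0.95$, every scheme has $|z_1-z_2|\le1/39$, and they are never in range together. Thus the network matters for private signals. \hfill$\blacksquare$
\end{example}

\paragraph{Preliminaries.}
A joint distribution of $(\theta,y)$ with the correct prior arises from a private scheme if and only if
\begin{equation}\label{eq:cal}
\Ex[s_{u,\theta}\mid y_u]=y_u\qquad\text{for all }u .
\end{equation}
Necessity is the tower property, and for sufficiency $\calS$ sends $y_u$ itself. We identify schemes with such distributions. If $\Theta=\{0,1\}$, we also describe a scheme by the \emph{beliefs} $x_u=\Pr[\theta=1\mid\sigma_u]$. These are characterized in the same way by $\Ex[\theta\mid x_u]=x_u$.

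The first part of the next lemma is standard (cf.~\cite{ABS}).

\begin{lemma}\label{lem:upper}
For every range-based objective, $\OPT$ is attained. One can compute rationals $U_k\ge\OPT$ that converge to $\OPT$. In particular, deciding whether $\OPT\ge v^*$ for a rational $v^*$ is in $\Pi_1$.
\end{lemma}

\begin{proof}
Cover $[0,1]$ by $k$ closed intervals of length $1/k$. Consider distributions of $\theta$ and one interval per agent, with the correct prior, such that the mean of $s_{u,\theta}$ given the interval of $u$ lies in that interval. An outcome earns the maximum of $F$ on the product of its intervals. This maximum is computable by checking which sets of ranges can be hit simultaneously. The best expected payoff $U_k$ is the value of a linear program. Replacing each $y_u$ in a scheme by an interval containing it shows $U_k\ge\OPT$.

In an optimal solution, replace each product of intervals by a point $y^k$ in it that maximizes $F$. For every Lipschitz function $h$ we have $\Ex[(s_{u,\theta}-y^k_u)h(y^k_u)]=O(1/k)$. Pass to a subsequence along which $U_k$ tends to its limit superior and $(\theta,y^k)$ converges in distribution. The limit satisfies~\eqref{eq:cal}. Since ranges are closed and $g$ is monotone, $F$ is upper semicontinuous. The limit therefore has value at least $\limsup U_k\ge\OPT$. This proves the first two claims. Finally, $\OPT<v^*$ if and only if $U_k<v^*$ for some $k$.
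\end{proof}

We reduce from \emph{two-counter machines}. Such a machine has counters $n_1,n_2\in\ZZ_{\ge0}$ and finitely many instructions. An instruction $p$ either halts, or increments a counter and goes to $p'$, or tests a counter. A test goes to $p'$ if the counter is zero, and otherwise decrements it and goes to $p''$. On input $\nu$, the run starts at instruction $p_0$ with counters $(\nu,0)$.

By Minsky~\cite[Chapter 14]{Minsky}, there is a fixed machine $\calC$ for which halting on inputs $\nu=2^j$ is $\Sigma_1$-complete. It simulates a universal register machine and stores the registers as exponents of primes in one counter. By adding a register that counts steps, we may assume that the non-halting runs of $\calC$ on these inputs visit infinitely many configurations.

\section{Three Agents}
\label{sec:three}

The \emph{triangle game} has two equally likely states $\Theta=\{0,1\}$ and agents $1,2,3$ with
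\[
s_{u,\theta}=\theta,\qquad a_{uv}=\tfrac12\ \ (u\ne v),\qquad (\lambda_1,\lambda_2,\lambda_3)=(\tfrac23,\tfrac12,\tfrac25).
\]
The objective is $f_{na}$. An instance consists of the ranges $D_1,D_2,D_3$.

\begin{theorem}\label{thm:three}
For private signaling in the triangle game, the following hold.
\begin{enumerate}
\item[(a)] Deciding whether $\OPT=3$ is $\Pi_1$-complete.
\item[(b)] Among instances with $\OPT=3$, it is undecidable whether a finite optimal scheme exists. For those that have one, no computable function of the instance bounds the number of signals needed.
\end{enumerate}
\end{theorem}

In this game $y=x$. Multiplying~\eqref{eq:FJ} by $2/\lambda_u$ gives $\matK z=\Delta x$, where $\Delta=\mathrm{diag}(1,2,3)$ and
\[
\matK=\begin{pmatrix}3&-1&-1\\-1&4&-1\\-1&-1&5\end{pmatrix},\qquad
\matK^{-1}=\frac1{46}\begin{pmatrix}19&6&5\\6&14&4\\5&4&11\end{pmatrix}.
\]
Thus $\matM=\matK^{-1}\Delta$. If two opinions are held fixed, then $\Delta x$ can move only along a column of $\matK$. We first build circuits from these three directions. We then represent circuits by beliefs, and finally enforce the representation by ranges.

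\subsection{From Machines to Circuits}

A \emph{circuit} has finitely many \emph{wires}, each owned by one agent, and finitely many \emph{gates}. A gate $e$ has one wire $w_u(e)$ of each agent $u$. It also has a set $V_e\subseteq\RR^3$ of value triples that these wires may carry. Let $L_j$ be the set of multiples of column $j$ of $\matK$ by a factor in $[-B,B]$, where the integer $B\ge1$ is part of the circuit. There are three kinds of gates.
\begin{itemize}
\item A \emph{relay} has one input, one output and one dummy wire. Either $V_e=L_j$ for some $j$, or $V_e=\{(1,1,1)\}$. In the latter case the relay is called a \emph{guard}.
\item A \emph{fork} has input $w_1(e)$, outputs $w_2(e)$ and $w_3(e)$, and $V_e=L_1$.
\item The unique \emph{root} has outputs $w_1(e)$ and $w_2(e)$, dummy $w_3(e)$, and $V_e=\{(r_0,r_0,0)\}$ for a rational $r_0\in[-1,1]$.
\end{itemize}
We require four properties.
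\begin{enumerate}
\item[(C1)] Two gates share at most one wire. A dummy wire belongs to only one gate.
\item[(C2)] An output of a fork or of the root is not an output of any other gate.
\item[(C3)] Gates and wires have signs $\chi\in\{-1,+1\}$. The outputs and the dummy of a gate have its sign, and its input has the opposite sign. The root has sign $+1$.
\item[(C4)] Every directed path from the root or a fork to a fork passes through at least ten relays.
\end{enumerate}

A \emph{firing} is a pair $(e,r)$ with $r\in V_e$. It \emph{carries} $r_u$ on $w_u(e)$. All carried values lie in $[-5B,5B]$. Since $\matK$ has no zero entry, each gate has at most one firing that carries a given value on a given wire.

A set of firings is \emph{closed} if it contains the firing of the root and has the following property: whenever a member carries a value on one of its outputs $w$, some member has input $w$ and carries the same value there.

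\begin{lemma}\label{lem:circuit}
From a two-counter machine and an input $\nu$ one can compute a circuit that has a closed set if and only if the run does not halt. It has a finite closed set if and only if, in addition, the run visits finitely many configurations. Only $r_0$ depends on $\nu$.
\end{lemma}

\begin{proof}
Let $\alpha_1=-3$ and $\alpha_2=-4$, and encode the counters as $r=\alpha_1^{-n_1}\alpha_2^{-n_2}$. The \emph{labels} are the instructions and three symbols $Z_1,Z_2,P$. Consider the following rules on pairs of a label and a number:
\begin{align*}
(p,r)&\to(p',r/\alpha_i) &&\text{if $p$ increments counter $i$,}\\
(p,r)&\to(p',r),\ (Z_i,r) &&\text{if $p$ tests counter $i$,}\\
(p,r)&\to(p'',\alpha_ir),\ (P,\alpha_ir) &&\text{if $p$ tests counter $i$,}\\
(Z_i,r)&\to(Z_i,\alpha_{3-i}\,r) &&\text{for } i=1,2,\\
(P,r)&\to(P,\alpha_ir) &&\text{for } i=1,2,\\
(\ell,1)&\to(\ell,1) &&\text{for }\ell\in\{Z_1,Z_2,P\}.
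\end{align*}

A relay from a wire of agent $u$ to a wire of agent $v$ multiplies the value by $-K_{vv}$ if it uses $L_v$. It multiplies by $-1/K_{uu}$ if it uses $L_u$, and by $1$ if it uses the third column. Hence we can join any two wires by a \emph{chain} of relays, with new intermediate and dummy wires, that multiplies by any given product of integer powers of $\alpha_1$ and $\alpha_2$. By inserting round trips of two or three relays with factor $1$, we give the chain at least ten relays and the parity needed for (C3).

For each label, create a wire of agent 1 with sign $+1$. A rule with one pair on the right becomes a chain between the label wires. The exception is the last rule, which becomes a new guard, joined to the wire of $\ell$ on both sides by chains with factor $1$. A rule with two pairs on the right becomes a chain with factor $-3$ into a new fork. Both outputs of this fork then carry $r$, and we lead them by suitable chains to the two label wires. Finally, join both outputs of the root to the wire of $p_0$ by chains with factor $1$, and set $r_0=\alpha_1^{-\nu}$. Choose $B$ so large that no gate restricts the execution of a rule, or of the root chains, for $|r|\le1$. Properties (C1)--(C4) hold by construction.

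Suppose there is a closed set. Call $(\ell,r)$ \emph{present} if a member outputs $r$ on the wire of $\ell$. Following the chains shows that every present pair has a rule whose pairs on the right are all present. Let $(Z_i,r)$ be present with $r\ne0$. Each application of the fourth rule multiplies $|r|$ by at least $3$, and values are bounded. So the last rule must eventually apply, and $r=\alpha_{3-i}^{-b}$ for an integer $b\ge0$. Likewise, if $(P,r)$ is present with $r\neq0$, then $r=\alpha_1^{-a}\alpha_2^{-b}$ for integers $a,b\ge0$. By unique factorization, the second rule can thus be used at a configuration only if $n_i=0$, and the third only if $n_i\ge1$. By induction, all configurations of the run are present. A halting instruction has no rule, so the run does not halt. If the closed set is finite, the run visits finitely many configurations.

Conversely, suppose the run does not halt. Take its configurations and, for each test, a finite sequence of pairs that leads from the side pair of the correct rule to $(Z_i,1)$ or $(P,1)$. All these pairs have $|r|\le1$. The firings that execute the corresponding rules, together with those of the root and its chains, form a closed set. It is finite if the run visits finitely many configurations.
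\end{proof}

\subsection{From Circuits to Beliefs}

We assign a \emph{level} to each wire according to its role and its sign $\chi$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
root dummy & root output & relay dummy & fork output & any other wire\\
\midrule
$90$ & $89$ & $10+3\chi$ & $10-2\chi$ & $10+\chi$\\
\bottomrule
\end{tabular}
\end{center}
Choose distinct rational \emph{centers} $c_w$ such that $100c_w$ is within $0.05$ of the level of $w$. A value $r\in[-5B,5B]$ on a wire $w$ of agent $u$ is represented by the belief $c_w+\eta r/u$. The rational $\eta>0$ is so small that different wires use disjoint intervals of beliefs, and that every such belief, measured in percent, is within $0.1$ of its level. We add further conditions on the centers and $\eta$ in Section~\ref{sec:ranges}.

Let $c^e=(c_{w_1(e)},c_{w_2(e)},c_{w_3(e)})$. We identify the firing $(e,r)$ with the belief vector $c^e+\eta\Delta^{-1}r$. Distinct firings give distinct vectors. Define
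\[
R_e=c^e+\eta\Delta^{-1}V_e,\qquad R=\{(0,0,0)\}\cup\bigcup_eR_e .
\]

\begin{lemma}\label{lem:beliefs}
There is a scheme with $x\in R$ almost surely if and only if the circuit has a closed set. There is a finite such scheme if and only if the circuit has a finite closed set.
\end{lemma}

\begin{proof}
In this proof, beliefs $b$ and conditional probabilities $\pi$ are measured in percent.

Consider a scheme with $x\in R$ almost surely. For a firing $\psi$ let $\mu(\psi)=\Pr[x=\psi]$. If $\mu(\psi)>0$, let $\pi(\psi)$ be the probability of state 1 given $x=\psi$. Fix a wire $w$ and a value $r$, represented by the belief $b$. Within $R$, the owner of $w$ holds this belief exactly at the finitely many firings that carry $r$ on $w$. By~\eqref{eq:cal},
\begin{equation}\label{eq:balance}
\sum_{\psi\text{ carries $r$ on $w$}}\mu(\psi)\,(\pi(\psi)-b)=0 .
\end{equation}
For a dummy wire the sum has at most one term. Hence, for a firing of a relay or the root with $\mu(\psi)>0$, the number $\pi(\psi)$ equals the belief on its dummy.

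Call a firing $\psi$ of a gate with sign $\chi$ \emph{active} if $\mu(\psi)>0$ and $\chi(\pi(\psi)-b)>0$ for the belief $b$ on each of its outputs. The root firing has positive probability, because $\Ex[x_3]=1/2$ and $x_3<1/2$ on the rest of $R$. By the choice of levels it is active. The output of a relay has level $10+\chi$ by (C2), so every relay firing of positive probability is active as well.

We claim that the active firings form a closed set. Let $\psi$ be active with sign $\chi$, and let it carry $r$, represented by $b$, on an output $w$. By~\eqref{eq:balance}, another firing $\psi'$ of positive probability carries $r$ on $w$ and satisfies
\begin{equation}\label{eq:opposite}
\chi(\pi(\psi')-b)<0 .
\end{equation}
It belongs to a different gate. If $w$ were an output of that gate, the gate would be a relay by (C2). Then $\psi'$ would be active with sign $\chi$, contradicting~\eqref{eq:opposite}. So $w$ is its input. If the gate is a relay, then $\psi'$ is active. If it is a fork, then $w$ has level $10+\chi$ by (C4). The fork has sign $-\chi$, so its outputs have level $10+2\chi$. Their beliefs $b'$ satisfy $\chi\pi(\psi')<\chi b<\chi b'$, and again $\psi'$ is active. This proves the claim. A finite scheme has finitely many active firings.

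Conversely, unfold a closed set into an infinite tree of firings. Start with the root firing. Give each node one child per output, namely a member of the closed set that reads the value on this output. For a relay or root node $i$, let $\pi(i)$ be the belief on its dummy. For a fork node with sign $\chi$, let $\pi(i)=10+3\chi$. Give the root weight $\mu=1$. If $i'$ is a child of $i$ along a wire with belief $b$, set
\begin{equation}\label{eq:weights}
\mu(i')=\mu(i)\cdot\frac{\pi(i)-b}{b-\pi(i')} .
\end{equation}
By the table of levels, the factor is positive. It is at most $2.2/3.8<0.6$ if $i$ is a relay, at most $5.1/0.8<7$ if $i$ is a fork, and at most $1.2/81.8<0.02$ if $i$ is the root.

Let $i$ be a child of a fork or of the root. We show by induction on the depth that every finite truncation of the subtree at $i$ weighs at most $3\mu(i)$. The subtree begins with a path of relays of total weight at most $2.5\mu(i)$. If this path ends, then by (C4) it ends in a fork of weight at most $0.6^{10}\mu(i)<0.01\mu(i)$. The bound follows from $2.5+0.01(1+2\cdot7\cdot3)<3$. Thus all nodes other than the root weigh at most $2\cdot0.02\cdot3=0.12$ in total.

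Place the weight of each node $i$ on its belief vector, with $\pi(i)$ percent in state 1 and the rest in state 0. State 1 receives at least $0.899$, and state 0 at most $0.101+0.12$. Add weight at $x=(0,0,0)$ in state 0 until the states have equal weight, and normalize.

It remains to check~\eqref{eq:cal}. Belief $0$ occurs only in state 0. For every other belief we need~\eqref{eq:balance}, with the absolutely convergent sum now taken over nodes. A dummy wire contributes zero. Every other wire of a node belongs to exactly one tree edge, and the two terms of this edge cancel by~\eqref{eq:weights}. So we have a scheme. It uses only the origin and members of the closed set, and is finite if that set is.
\end{proof}

\subsection{From Beliefs to Ranges}
\label{sec:ranges}

Treat the origin as an additional gate $o$ with $R_o=\{(0,0,0)\}$. It has three wires of its own, whose centers are fixed at $0$. For every other gate, $\matM R_e=\matM c^e+\eta\matK^{-1}V_e$ is a point or a segment parallel to a coordinate axis. Hence each $\matM R_e$ is a product $I_1^e\times I_2^e\times I_3^e$ of intervals in $[0,1]$. Let $D_v$ consist of the intervals $I_v^e$ of all gates $e$, including $o$.

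If $x\in R$, then all agents are in range. The converse fails, since agents may hit ranges of different gates. We show that Bayes' rule excludes this for generic centers.

\begin{lemma}\label{lem:ranges}
One can compute centers and $\eta$, independently of $r_0$, such that the ranges of each agent are pairwise disjoint and every scheme of value $3$ has $x\in R$ almost surely.
\end{lemma}

\begin{proof}
For a triple of gates $\kappa=(e_1,e_2,e_3)$ let $I^\kappa=I_1^{e_1}\times I_2^{e_2}\times I_3^{e_3}$. Call $\kappa$ \emph{mixed} if its entries are not all equal. If $z\in I^\kappa$, then $x_u=(\matM^{-1}z)_u$ is within $O(B\eta)$ of
\[
\Phi_u(\kappa)=\sum_{t=1}^3\sum_{v=1}^3\gamma_{uvt}\,c_{w_t(e_v)},\qquad\text{where }\gamma_{uvt}=(\matM^{-1})_{uv}\,\matM_{vt}.
\]
We view $\Phi_u(\kappa)$ as a linear form whose variables are the centers of the wires not in $o$. The vector $(\gamma_{u1t},\gamma_{u2t},\gamma_{u3t})$ is $t/(46u)$ times the following entry.
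\begin{center}
\begin{tabular}{cccc}
\toprule
 & $t=1$ & $t=2$ & $t=3$\\
\midrule
$u=1$ & $(57,-6,-5)$ & $(18,-14,-4)$ & $(15,-4,-11)$\\
$u=2$ & $(-19,24,-5)$ & $(-6,56,-4)$ & $(-5,16,-11)$\\
\bottomrule
\end{tabular}
\end{center}
In each entry, the six sums over nonempty proper subsets of positions are distinct, nonzero, and different from the total.

Let $\kappa$ be mixed and $u\in\{1,2\}$. We first show that $\Phi_u(\kappa)=\Phi_u(\kappa')$ implies $\kappa=\kappa'$. By (C1), there are at least two agents $t$ for which the list $(w_t(e_1),w_t(e_2),w_t(e_3))$ is not constant. Fix such a $t$. Each wire in the list that is not in $o$ occupies a proper subset of the positions, and its coefficient identifies this subset. So it occupies the same positions in the list of $\kappa'$. That list is therefore not constant either, and the same argument applies in reverse. All remaining positions hold the wire of $o$, so the two lists agree. Consequently $e_v$ and $e_v'$ share two wires for every $v$, and $\kappa=\kappa'$ by (C1).

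Second, $\Phi_1(\kappa)\ne\Phi_2(\kappa)$. Indeed, in $\Phi_1(\kappa)-\Phi_2(\kappa)$, the sum of the coefficients of the wires of agent~1 is the sum of $(133,-36,-5)/92$ over the nonempty set of positions $v$ with $e_v\ne o$. This is never zero.

Consider the finitely many forms $c_w$, $(\matM c^e)_v$, $\Phi_1(\kappa)$ and $\Phi_2(\kappa)$, for all wires, gates and triples. Choose the centers so that distinct forms take distinct values. This only excludes finitely many hyperplanes. Then choose $\eta$ so small that the error intervals of radius $O(B\eta)$ around distinct values are disjoint. Since $\matM$ is positive, the forms $(\matM c^e)_v$ differ for different $e$. Hence the ranges of each agent are disjoint.

In a scheme of value $3$, almost surely $z$ lies in some $I^{\kappa'}$. Let $\kappa$ be mixed, and let $J_u$ be the error interval around $\Phi_u(\kappa)$. By the first observation, the event $z\in I^\kappa$ coincides almost surely with the event $x_u\in J_u$, for both $u=1$ and $u=2$. If it had positive probability, \eqref{eq:cal} would give $\Pr[\theta=1\mid z\in I^\kappa]\in J_1\cap J_2$. This intersection is empty by the second observation. So almost surely $z\in\matM R_e$ for some $e$, i.e., $x\in R$.
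\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Apply the construction to $\calC$ and $\nu=2^j$. By Lemmas~\ref{lem:upper}--\ref{lem:ranges}, $\OPT=3$ if and only if $\calC$ does not halt. Together with Lemma~\ref{lem:upper}, this proves (a).

For (b), replace each halting instruction of $\calC$ by a loop that alternately increments and decrements a counter. Now $\OPT=3$ for every input, and a finite optimal scheme exists if and only if $\calC$ halts. An optimal scheme with at most $N$ signals per agent yields a closed set of at most $N^3$ firings. Each configuration of the run is output by a different one, so $\calC$ halts within $N^3$ steps. A computable bound on $N$ would therefore decide halting.
\end{proof}

\section{A Single Threshold}
\label{sec:threshold}

The ranges above are numerous and very narrow. We now show that neither feature is needed in larger networks. Throughout this section there are two equally likely states $0$ and $1$, and $D_u=\{[1/2,1]\}$ for every agent.

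Our networks have two layers. A \emph{seed} $v$ has $\lambda_v=0$. Her preconception is either $(1+\theta)/2$, in which case we put $\xi_v=x_v$, or $1-\theta/2$, in which case we put $\xi_v=1-x_v$. Her opinion is $(1+\xi_v)/2$ and always lies in range.

A \emph{test} is an inequality $\ell(\xi)\ge c$ that holds at the all-ones vector, where $\ell\ne0$ is a linear form with nonnegative rational coefficients. We may normalize the coefficients to sum to one and assume $c\in[0,1]$. A test is implemented by a \emph{follower} with susceptibility $1/2$, with the coefficients of $\ell$ as influence weights, and with preconception $(1-c)/2$ in both states. Her opinion is $1/2+(\ell(\xi)-c)/4$, which is in range exactly if the test is passed. Note that $c$ affects only her preconception.

\subsection{Persuading Voters}

\begin{theorem}\label{thm:voters}
There is a fixed directed network with fixed susceptibilities for which the following problem is $\Pi_1$-complete. Given the preconceptions in two equally likely states, decide whether some private scheme places at least half of the opinions in $[1/2,1]$ with probability one. This holds even if only six agents have state-dependent preconceptions.
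\end{theorem}

\begin{proof}
Take the instance of the triangle game for $\calC$ and $\nu$, with its matrix $\matM$ and a total of $k$ ranges. For $u=1,2,3$, create two seeds with $\xi_u=x_u$ and $\xi'_u=1-x'_u$. Add $2k$ copies of the test $\xi_u+\xi_u'\ge1$, which says $x_u\ge x'_u$. For each range $[a,b]$ of agent $u$, add the tests $(\matM\xi)_u\ge a$ and $(\matM\xi')_u\ge1-b$. The latter says $(\matM x')_u\le b$. Finally, add $6k+12$ agents with susceptibility $0$ and constant preconception $0$. There are $14k+18$ agents, and $\calS$ wins exactly if at least $7k+3$ of the $8k$ tests are passed.

If $x_u<x'_u$ for some $u$, then at most $6k$ tests are passed. Winning almost surely thus requires $x\ge x'$. As all beliefs have mean $1/2$, it requires $x=x'$ almost surely. For $x=x'$, the number of passed tests is $7k+f_{na}(\matM x)$, because the ranges of each agent are disjoint. So $\calS$ can win almost surely if and only if the triangle instance has $\OPT=3$. The input $\nu$ affects only the ranges of the root, and hence only preconceptions. Membership in $\Pi_1$ follows from Lemma~\ref{lem:upper}.
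\end{proof}

\subsection{Selling a Product}

The last proof uses voters with opposite preferences. A vendor faces customers who all weakly prefer high quality, so that sales can only increase when a belief rises. Even this monotone problem is undecidable.

\begin{theorem}\label{thm:vendor}
There are a fixed directed network with fixed susceptibilities and a rational $v^*$ for which the following problem is $\Pi_1$-complete. Given preconceptions $s_{u,0}\le s_{u,1}$ in two equally likely states, decide whether some private scheme places at least $v^*$ opinions in $[1/2,1]$ in expectation.
\end{theorem}

Now all seeds have $\xi_v=x_v$, so tests can only bound beliefs from below. Upper bounds will come from the fact that every belief has mean $1/2$. Call a set $Q\subseteq[0,1]^N$ \emph{enforceable} if there are a finite list of tests and a rational affine function $h$ such that every $\xi\in[0,1]^N$ passes at most $h(\xi)$ tests, with equality exactly for $\xi\in Q$. The expected number of passed tests is then at most $h(\frac12,\dots,\frac12)$, with equality if and only if $\xi\in Q$ almost surely.

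\begin{lemma}\label{lem:enforce}
The solution set of a test is enforceable, and so is every finite intersection of enforceable sets. If $\ell_1,\dots,\ell_d$ are nonzero linear forms with nonnegative rational coefficients and $C\subset\QQ^d$ is finite, then $\{\xi\in[0,1]^N:(\ell_1(\xi),\dots,\ell_d(\xi))\in C\}$ is enforceable whenever it is nonempty.
\end{lemma}

\begin{proof}
For a single test take $h=1$. For an intersection, concatenate the lists and add the affine functions.

Let $d=1$. Discard the elements of $C$ that $\ell_1$ does not attain on the cube, and scale so that the others are integers $0\le c_1<\dots<c_t$. Use $c_1+1$ copies of the test $\ell_1\ge c_1$, and $c_i-c_{i-1}$ copies of $\ell_1\ge c_i$ for $i\ge2$. If $\ell_1(\xi)<c_1$, no test is passed. Otherwise, $1+\max\{c_i:c_i\le\ell_1(\xi)\}$ tests are passed. So $h=1+\ell_1$ works.

For general $d$, first enforce $\ell_i(\xi)\in C_i$ for each $i$, where $C_i$ is the $i$-th projection of $C$. Choose a linear form $\ell$ with positive rational coefficients that is injective on $\prod_iC_i$. Then enforce $\ell(\ell_1(\xi),\dots,\ell_d(\xi))\in\ell(C)$.
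\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vendor}]
Take the set $R$ for $\calC$ and $\nu$. We use three seeds with beliefs $x=(x_1,x_2,x_3)$ and three \emph{mirror} seeds with beliefs $\bar x$. A \emph{mode} is either a pair $j=(e,c)$ of a gate $e\ne o$ and a vector $c\in\{1,20\}^3$, or the pair $(o,(0,0,0))$. Let $J$ be the set of modes, and put
\[
P_j=\{(x,\bar x)\in[0,1]^6: x\in R_e,\ x+20\bar x=c\}.
\]
The set $R_e$ is described by finitely many rational inequalities. By adding multiples of the equations $x_u+20\bar x_u=c_u$ and scaling, we bring them into the form $\ell(x,\bar x)\ge b$ with nonnegative coefficients and $b\le1$. We call these the inequalities of mode $j$. For the root, $R_e$ is a point $x^*$, and we use $x_u\ge x^*_u$ and $\bar x_u\ge(c_u-x_u^*)/20$. Hence only right-hand sides depend on $\nu$.

Add one \emph{selector} seed with belief $p_\omega$ for each $\omega\in\{1,2,3\}^J$. For a mode $j$ and a nonempty proper subset $S\subset\{1,2,3\}$, let $p^{j,S}_\omega=1/3$ if $\omega_j\in S$, and $p^{j,S}_\omega=2/3$ otherwise. Let $Q$ be the set of all $(x,\bar x,p)$ that satisfy two conditions:
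\begin{enumerate}
\item[(i)] $(x+20\bar x,\,p)=(c,\,p^{j,S})$ for some mode $j=(e,c)$ and some $S$.
\item[(ii)] For every mode $j'$, each of its inequalities $\ell\ge b$, and every $i\in\{1,2,3\}$,
\[
\ell(x,\bar x)+\sum_{\omega:\,\omega_{j'}=i}(3p_\omega-1)\ge b .
\]
\end{enumerate}
Suppose $p=p^{j,S}$. The sum in (ii) is zero if $j'=j$ and $i\in S$. Otherwise it is at least $1$, and the inequality holds automatically. Therefore $Q=\bigcup_{j,S}P_j\times\{p^{j,S}\}$.

By Lemma~\ref{lem:enforce}, $Q$ is enforceable, and neither $h$ nor the linear forms of the tests depend on $\nu$. Create a follower for each test, and let $v^*$ be the number of seeds plus $h(\frac12,\dots,\frac12)$. A scheme reaches $v^*$ if and only if the beliefs of the seeds lie in $Q$ almost surely. Such a scheme has $x\in R$ almost surely.

Conversely, we extend any scheme with $x\in R$. If $x$ is the origin, set $\bar x=x$. Otherwise $0.05<x_u<0.95$, so $x_u$ lies strictly between $b=(1-x_u)/20$ and $b'=1-x_u/20$. Write $x_u=\beta b+(1-\beta)b'$. Set $\bar x_u=b$ with probability $\beta b/x_u$ in state 1 and with probability $\beta(1-b)/(1-x_u)$ in state 0. Otherwise set $\bar x_u=b'$. Bayes' rule gives $\Ex[\theta\mid x_u,\bar x_u]=\bar x_u$, so the mirrors hold correct beliefs. Moreover, $(x,\bar x)\in P_j$ for some mode $j$.

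Now let $S$ be a uniformly random singleton in state 1 and a uniformly random pair in state 0, and set $p=p^{j,S}$. Whatever the mode, $p_\omega=1/3$ has probability $1/3$ in state 1 and $2/3$ in state 0. So $\Ex[\theta\mid p_\omega]=p_\omega$, and we have a scheme supported on $Q$.

By Lemmas~\ref{lem:circuit} and~\ref{lem:beliefs}, $v^*$ can be reached if and only if $\calC$ does not halt on $\nu$. Membership in $\Pi_1$ follows from Lemma~\ref{lem:upper}.
\end{proof}

\section{Approximately Optimal Schemes}
\label{sec:approx}

We return to arbitrary numbers of agents and states, and to arbitrary ranges.

\begin{theorem}\label{thm:approx}
There is an algorithm that, given an FJ signaling game with rational data, a range-based objective and a rational $\varepsilon>0$, computes a finite private scheme of value at least $\OPT-\varepsilon$. Moreover, $\OPT$ can be computed to any given precision.
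\end{theorem}

We need to round the preconceptions so that all rational linear equations among them remain true. At the same time, the rounded number of an agent must tell her almost nothing beyond what her original number did. The next lemma achieves both. Let $\mathrm{aff}_\QQ(y)$ be the solution set of all rational affine equations that $y$ satisfies. We write $\TV$ for the total variation distance between distributions.

\begin{lemma}\label{lem:round}
There are random rationals $\rho_k(t)$, for $t\in\RR$ and $k\ge2$, that converge to $t$ in probability as $k\to\infty$ and have the following property. For every $y\in\RR^n$ there are random vectors $Y^k(y)\in\QQ^n\cap\mathrm{aff}_\QQ(y)$ that converge to $y$ in probability and satisfy
\[
\TV\big(Y^k_u(y),\rho_k(y_u)\big)\to0\qquad\text{for every }u .
\]
All distributions depend measurably on $t$ and $y$.
\end{lemma}

\begin{proof}
Draw $\delta$ such that $\ln\delta$ is uniform on $[-2k,-k]$. Independently, let $N=\prod_{p\le k}p^{a_p}$, where $p$ runs over the primes and the $a_p$ are independent and uniform on $\{3k,\dots,4k\}$. Then $N\delta\ge(8/e^2)^k\to\infty$, and every fixed positive integer divides $N$ for large $k$. For a fixed integer $h\ge1$ and a fixed real $c>0$,
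\begin{equation}\label{eq:folner}
\TV\big((N/h,\,c\delta),\,(N,\delta)\big)\to0,
\end{equation}
since $\ln\delta$ and finitely many exponents are shifted by constants. For rational $t$ let $\rho_k(t)=t$. For irrational $t$ let $\rho_k(t)=\lfloor N(t+\delta\zeta)\rfloor/N$, with an independent standard normal $\zeta$.

Write $\mathrm{aff}_\QQ(y)=y^0+L$, with $y^0$ rational and $L$ a rational linear subspace. Fix a basis $b^1,\dots,b^d$ of the lattice $L\cap\ZZ^n$. We make these choices once for each of the countably many rational affine subspaces, which ensures measurability. Let $\Gamma$ be an independent standard Gaussian vector in $L$. Define
\[
y+\delta\Gamma=y^0+\sum_i\tau_ib^i,\qquad Y^k(y)=y^0+\sum_i\frac{\lfloor N\tau_i\rfloor}{N}\,b^i .
\]
This vector is rational, lies in $\mathrm{aff}_\QQ(y)$, and tends to $y$ in probability. If $y_u$ is rational, coordinate $u$ is constant on $\mathrm{aff}_\QQ(y)$, so $Y_u^k=y_u=\rho_k(y_u)$.

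Let $y_u$ be irrational. Then coordinate $u$ does not vanish on $L$. So $\Gamma_u$ is distributed as $c\zeta$ for some $c>0$, and the $u$-th coordinates of lattice vectors form a group $h\ZZ$ with $h\ge1$. Pick a lattice vector $b$ with $b_u=h$. Condition on $(N,\delta)$ and consider
\[
X=\frac Nh\,Y_u^k,\qquad X'=\Big\lfloor\frac Nh\,(y_u+\delta\Gamma_u)\Big\rfloor .
\]
For large $k$ both are integers, and $|X-X'|\le C$ for a constant $C$ that depends only on the basis. Translating $\delta\Gamma$ by $b/N$ increases both $X$ and $X'$ by exactly $1$. This translation changes the distribution of $\delta\Gamma$ by at most $\|b\|_2/(N\delta)$ in total variation. Let $U$ be independent and uniform on $\{1,\dots,H\}$. Then
\[
\TV(X,X')\le\TV(X,X+U)+\TV(X+U,X'+U)+\TV(X'+U,X')\le\frac{2H\|b\|_2}{N\delta}+\frac CH .
\]
Taking first $H$ and then $k$ large shows that $\TV(X,X')\to0$, uniformly in $(N,\delta)$. Hence $\TV(Y_u^k,\,hX'/N)\to0$ also without the conditioning. Finally, $hX'/N$ is given by the formula for $\rho_k(y_u)$ with $(N/h,c\delta)$ in place of $(N,\delta)$. The lemma follows from~\eqref{eq:folner}.
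\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Scale the objective so that $0\le F\le1$, and let $\varepsilon<1$. For a finite set $G\subset\QQ\cap[0,1]$, consider schemes with signals $G\cup\{\bot\}$ in which each signal $t\in G$ induces the preconception $t$. Count every outcome in which some agent receives $\bot$ as zero. The best resulting value $\mathrm{LP}(G)\le\OPT$ is given by a linear program and is monotone in $G$. We show that $\mathrm{LP}(G)\ge\OPT-4\varepsilon$ for some $G$.

Let $(\theta,y)$ be an optimal scheme, and draw $y'=Y^k(y)$ with fresh randomness. The function $F$ is determined by the signs of finitely many rational affine functions. Those that vanish at $y$ also vanish at $y'$, and the others keep their sign near $y$. By dominated convergence, $\Pr[F(y')\ne F(y)]\to0$.

For $t\in\QQ\cap[0,1]$, define the \emph{imbalance} $\beta_{u,t}=\Ex[(s_{u,\theta}-t)\mathbf 1\{y'_u=t\}]$. We claim that $\sum_t|\beta_{u,t}|\to0$. Let $y''_u=\rho_k(y_u)$. By Lemma~\ref{lem:round} and dominated convergence, the distance between the distributions of $(\theta,y_u')$ and $(\theta,y_u'')$ tends to zero. So it suffices to prove the claim for $y_u''$. This variable depends only on $y_u$ and on fresh randomness, so~\eqref{eq:cal} gives
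\[
\sum_t\big|\Ex[(s_{u,\theta}-t)\mathbf 1\{y''_u=t\}]\big|=\sum_t\big|\Ex[(y_u-t)\mathbf 1\{y''_u=t\}]\big|\le\Ex[\min\{1,|y_u-y_u''|\}]\to0 .
\]

Let $s_u^-$ and $s_u^+$ be the smallest and the largest preconception of $u$. We make three choices in order.
\begin{itemize}
\item Choose $\gamma>0$ such that, with probability at least $1-\varepsilon$, every $y_u$ lies in $\{s_u^-,s_u^+\}\cup[s_u^-+2\gamma,s_u^+-2\gamma]$.
\item Choose $k$ such that $\sum_{u,t}|\beta_{u,t}|\le\gamma\varepsilon\min_\theta q_\theta$ and, with probability at least $1-\varepsilon$, both $F(y')=F(y)$ and $\|y'-y\|_\infty\le\gamma$.
\item Choose a finite $G\subset\QQ\cap[0,1]$ that contains all $s_u^\pm$ and, with probability at least $1-\varepsilon$, all coordinates of $y'$ that lie in $[0,1]$.
\end{itemize}
If $y_u\in\{s_u^-,s_u^+\}$, send agent $u$ the signal $y'_u=y_u$. Otherwise, send $y'_u$ if it lies in $G\cap[s_u^-+\gamma,s_u^+-\gamma]$, and $\bot$ if not. With probability at least $1-3\varepsilon$, nobody receives $\bot$ and $F(y')=F(y)$.

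The signals $s_u^\pm$ induce the correct preconceptions. Every other signal $t\ne\bot$ of agent $u$ has imbalance $\beta_{u,t}$. We cancel it with an additional outcome in which $u$ receives $t$ and all others receive $\bot$. This outcome occurs in a state with preconception $s_u^-$ if $\beta_{u,t}>0$, and with $s_u^+$ otherwise. It needs weight at most $|\beta_{u,t}|/\gamma$, so the total added weight is at most $\varepsilon\min_\theta q_\theta$. Now multiply all weights by $1-\varepsilon$. Each state $\theta$ then has weight at most $q_\theta$, and we fill it up with the outcome in which all agents receive $\bot$. The result is feasible for the linear program and has value at least $(1-\varepsilon)(\OPT-3\varepsilon)\ge\OPT-4\varepsilon$.

Let $G_k$ be the set of rationals in $[0,1]$ with denominator at most $k$. Since $\varepsilon$ was arbitrary, $\mathrm{LP}(G_k)\to\OPT$. The algorithm computes $\mathrm{LP}(G_k)$ and the bound $U_k$ of Lemma~\ref{lem:upper} for $k=1,2,\dots$ until they differ by at most $\varepsilon$. It returns both numbers and the scheme that attains $\mathrm{LP}(G_k)$.
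\end{proof}

In particular, $\OPT$ is also the supremum over finite schemes. The undecidability of $\OPT\ge v^*$ is therefore not caused by admitting infinite signal spaces.

\section{Extensions}
\label{sec:ext}

Lemmas~\ref{lem:circuit} and~\ref{lem:beliefs} do not refer to opinions or ranges. They yield a statement about the feasible belief distributions studied in~\cite{DDM,ABST}.

\begin{corollary}
Given a finite union $R\subseteq[0,1]^3$ of rational points and segments with rational endpoints, it is undecidable whether three agents with a uniform prior on two states can be informed so that their posteriors lie in $R$ almost surely.
\end{corollary}

Hence first-order persuasion is undecidable also for continuous utilities. The function $1-\min_{x'\in R}\|x-x'\|_\infty$ is piecewise linear and Lipschitz, and its optimal expected value is $1$ exactly if $R$ supports a feasible distribution.

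Two questions remain open. Our forks need three agents, and we do not know whether the exact problem is decidable for two. We also do not know whether the guarantee of Theorem~\ref{thm:approx} can be achieved in polynomial time for constant $\varepsilon$ and a constant number of agents.

\end{document}
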